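# Cutoffs for Verifying Sets of Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Nagy, Reps, and D'Antoni showed that a complete compositional method for verifying grammar-defined sets of while programs must relate unboundedly many executions of a subprogram. We determine, in terms of the invariants the individual programs need, when a bounded number is guaranteed to suffice for partial correctness of deterministic programs.

Suppose each program has its own Hoare proof, with loop invariants from a class $\mathcal H$. If $\mathcal H$ has Littlestone dimension $d$ and loops nest at most $\ell$ deep, then the whole set has one compositional proof that relates at most $2^{(d+1)\ell+1}$ executions at a time. This proof is a solution of a finite system of Horn clauses. For $d\ge2$, the exponent is optimal up to a constant factor. Conversely, if $\mathcal H$ has infinite dimension and arbitrary atomic actions and tests are allowed, no bound suffices even for a single loop. If $\mathcal H$ has finite height $h$ and each proof uses one invariant per loop, $4h$ executions suffice at any nesting depth.

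The boundary also applies to noncompositional methods. For explicit finite state spaces and bounded nesting, separating sets whose programs are all provable in $\mathcal H$ from sets containing an incorrect program is in P if $\mathcal H$ has finite dimension, and is EXPTIME-complete otherwise. For programs that copy and compare rationals, again with bounded nesting, the problem is decidable for finite dimension and undecidable for threshold invariants.

## 1 Introduction

This paper asks how many executions of a subprogram must be related at once in order to verify an infinite set of programs with loops.

**Example 1.1 (One invariant per program).** The following grammar generates infinitely many loops:

$$W::=\mathsf{while}\ x<n\ \mathsf{do}\ (x:=x+1;\ y:=y+\mathit{Num}),\qquad \mathit{Num}::=0\mid \mathit{Num}+1 .$$

Started with $x=y=0$, each loop ends with $y$ a multiple of $x$. The loop whose numeral has value $e$ is verified by the invariant $y=e\cdot x$. Can these infinitely many proofs be replaced by one proof about the grammar?

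Such questions arise in proving that a synthesis problem is unrealizable, and in proving a property of every program in a domain-specific language [1–5]. Reading the grammar as one nondeterministic program fails here, because that program may pick a new numeral in every iteration.

***The cost of completeness.*** Kim et al. [1] overcome this failure with the *vector-state semantics*, which runs the same program on every entry of a vector of states. They prove that any compositional semantics that determines the possible outputs of every set must determine its behavior on vectors of every finite length. Their complete logic accordingly quantifies over entire traces.

That lower bound concerns all true properties of all sets. Verification of single programs seldom aims so high. One fixes a language of invariants and proves what that language can prove. The corresponding question for sets is:

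> *For which languages of invariants can separate Hoare proofs of the programs in a set always be replaced by one compositional proof about boundedly many executions?*

We call such a bound a *cutoff*.

***The role of order.*** For sets of bounded nesting depth, a cutoff exists exactly when the invariants cannot express the initial segments of arbitrarily long linear orders. This condition is *stability* in model theory and *finite Littlestone dimension* in learning theory. Polynomial equations of bounded degree satisfy it, as do their Boolean combinations of bounded size, even together with finitely many arbitrary fixed predicates. The thresholds $x\le c$, with $c$ varying from proof to proof, do not.

The upper bound allows arbitrary guards and assignments. It does not bound program size or running time, and the invariants may depend on the program in any way.

***Contributions.***

- We define a sound Horn-clause logic for sets of programs, parameterized by a *width* $k$. Its predicates relate at most $k$ executions and take no program syntax as an argument (§4).
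- We prove the cutoff $2^{(d+1)\ell+1}$ for dimension $d$ and nesting depth $\ell$. For height $h$ and one invariant per loop, we prove the cutoff $4h$ at any depth (§5).
- We prove that stability is necessary when arbitrary actions and tests are allowed, and that for $d\ge 2$ the optimal general cutoff is $2^{\Theta(d\ell)}$ (§6).
- At bounded depth, we obtain a P versus EXPTIME dichotomy for explicit finite-state sets, and matching decidability and undecidability results for programs that compare rationals (§7).

§2 illustrates both sides of the boundary, and §3 gives definitions. §8 discusses earlier work, and §9 states what remains open. Appendix A contains two reductions.

## 2 From Invariants to Executions and Back

### 2.1 A Set with a Cutoff

Suppose someone presents a long run and claims that it is a run of a loop in Example 1.1 violating the postcondition. Its first iteration adds some value $e$ to $y$. That iteration leaves every candidate invariant except $y=e\cdot x$. Because the run ends in a bad state, a later iteration leaves this candidate too.

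Every real body preserves one of the candidates. Hence no real body performs both iterations, and two executions refute the claim. Our main proof makes such a selection for every stable class, using one fixed set of rules.

### 2.2 A Set with No Cutoff

Now consider

$$\begin{aligned}
W'&::=\mathsf{while}\ x<n\ \mathsf{do}\ S\\
S&::=D;\ (\mathsf{if}\ x==y\ \mathsf{then\ skip\ else}\ x:=x+1);\ y:=0\\
D&::=y:=0\ \mid\ D;\ y:=y+1;\ (\mathsf{if}\ y==n\ \mathsf{then}\ y:=0\ \mathsf{else\ skip}).
\end{aligned}$$

If $D$ recurses $c$ times, the counter $x$ sticks at $c\bmod n$. Thus no loop terminates from a state with $x=y=0$ and $n=n_0>0$. The invariant $n=n_0\wedge x\le(c\bmod n_0)$ proves this.

Fix $k$. Choose $k+1$ bodies with parameters $c_0,\dots,c_k$, and choose $n_0$ larger than all of these. Let $a$ be the action that increments $x$ when $n=n_0$ and $y=0$, and is undefined elsewhere. Any $k$ executions of $a$ avoid some input value $x=c_i$, so they are also executions of a real body. Yet the loop with body $a$ terminates.

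No sound rule that sees the bodies only through $k$ executions can therefore prove the property. Splitting the set into finitely many parts does not help, because the argument applies to any infinite part. Kim et al. [1] prove an impossibility result of this kind for $k=1$.

## 3 Programs, Proofs, and Classes of Invariants

### 3.1 Sets of Programs

Fix a set $\mathsf{State}$. Programs are deterministic terms built from sequencing, conditionals, while loops, and *basic constructors*. A basic constructor $\alpha$ has $n\le2$ operands, all expressions, and

$$\llbracket\alpha(c_1,\dots,c_n)\rrbracket(\sigma)=f_\alpha(\sigma,\llbracket c_1\rrbracket(\sigma),\dots,\llbracket c_n\rrbracket(\sigma)).$$

It builds either an expression, in which case $f_\alpha$ is total, or a statement, in which case $f_\alpha$ is a partial function into states. This covers the constants, variables, operators, and assignments of [1]. Nullary statements are *actions*, and nullary Boolean expressions are *tests*.

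An *execution* of $c$ is a pair $(\sigma,v)$ with $\llbracket c\rrbracket(\sigma)=v$. We write $[b]$ for the set of states where the guard $b$ is true.

A regular tree grammar has productions $N\to\alpha(N_1,\dots,N_n)$, where $\alpha$ is any constructor. We assume that every language $L(N)$ is nonempty. The *depth* of $N$ is the supremum of the loop-nesting depths of its programs. A *set triple* $\{\!|P|\!\}\,N\,\{\!|Q|\!\}$ is *valid* if $\llbracket s\rrbracket(P)\subseteq Q$ for every $s\in L(N)$. Its depth is that of $N$.

### 3.2 Proofs of Single Programs

Let $\mathcal H$ be a class of subsets of $\mathsf{State}$. Only loop invariants are required to belong to $\mathcal H$.

**Definition 3.1 ($\mathcal H$-proof).** The relation $\vdash_{\mathcal H}\{P\}\,s\,\{Q\}$ holds in the following cases.

- $s$ is basic, and $\llbracket s\rrbracket(P)\subseteq Q$.
- $s=s_1;s_2$, and $\vdash_{\mathcal H}\{P\}\,s_1\,\{M\}$ and $\vdash_{\mathcal H}\{M\}\,s_2\,\{Q\}$ for some set $M$.
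- $s=\mathsf{if}\ b\ \mathsf{then}\ s_1\ \mathsf{else}\ s_2$, and $\vdash_{\mathcal H}\{P\cap[b]\}\,s_1\,\{Q\}$ and $\vdash_{\mathcal H}\{P\setminus[b]\}\,s_2\,\{Q\}$.
- $s=\mathsf{while}\ b\ \mathsf{do}\ s_1$, and every $\sigma\in P$ lies in some $I\in\mathcal H$ with $\vdash_{\mathcal H}\{I\cap[b]\}\,s_1\,\{I\}$ and $I\setminus[b]\subseteq Q$.

A proof is *plain* if every use of the last case has a single invariant $I\supseteq P$.

General proofs let an invariant depend on the loop's entry state, as logical variables do in Hoare logic. Plain proofs attach one invariant to each loop, as a conventional static analysis does.

By structural induction, $\vdash_{\mathcal H}$ is closed under shrinking $P$, enlarging $Q$, and taking unions of preconditions. Every valid triple about a loop-free statement has a plain proof.

A set triple is *pointwise $\mathcal H$-provable* if $\vdash_{\mathcal H}\{P\}\,s\,\{Q\}$ for every $s\in L(N)$.

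### 3.3 Dimension and Height

For a class $V$ and a state $u$, put $V^{u}=\{I\in V:u\in I\}$ and $V^{\neg u}=V\setminus V^u$.

**Definition 3.2 (Littlestone dimension [8]).** The empty class has dimension $-1$, and every other class has dimension at least $0$. For $r\ge0$, we have $\dim V\ge r+1$ exactly when some $u$ satisfies $\dim V^u\ge r$ and $\dim V^{\neg u}\ge r$. A class is *stable* if its dimension is finite.

Dimension is monotone under inclusion, and a class of dimension $r\ge0$ has at least $2^r$ members.

A *ladder of length $n$* consists of states $u_0,\dots,u_n$ and sets $I_1,\dots,I_n\in\mathcal H$ such that $u_i\in I_j$ exactly when $i<j$.

**Theorem 3.3 (Shelah [9]; see [10, Theorem 3]).** *A class is stable if and only if the lengths of its ladders are bounded.*

**Definition 3.4 (Height).** The *height* of $\mathcal H$ is the supremum of the lengths of sequences $u_1,\dots,u_h$ such that, for each $i$, some $I_i\in\mathcal H$ contains $u_1,\dots,u_{i-1}$ and omits $u_i$.

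A ladder of length $n$ gives height at least $n$, so finite height implies stability. For classes closed under intersection the converse holds, because the sets $I_j\cap\dots\cap I_h$, for $2\le j\le h$, form a ladder on $u_1,\dots,u_h$.

**Example 3.5 (Stable classes).**

- The invariants of Example 1.1 have dimension $1$. A state lies in all of them or in at most one.
- Systems of polynomial equations of degree at most $e$ in $n$ integer variables have height at most $\binom{n+e}{e}$. Indeed, the vectors of monomial values at $u_1,\dots,u_h$ must be linearly independent.
- Conjunctions drawn from $m$ fixed predicates have height at most $m$. The predicates may use order, as $x<n$ does.
- Applying a fixed Boolean operation to members of stable classes gives a stable class [9]. Such a class may have infinite height, as the disequalities $x\ne c$ do.

## 4 A Logic of Bounded Width

Fix $k\ge1$. Each nonterminal $N$ has a predicate $R_N$ on lists of at most $k$ input-output pairs. It plays the role of a vector-state triple of [1], restricted to vectors of length at most $k$.

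Each production $\pi:N\to\alpha(N_1,\dots,N_n)$ has a predicate $J_\pi$ on lists of at most $k$ *facts* $(i,\sigma,v)$, where $0\le i\le n$. A fact with $i\ge1$ describes an execution of operand $i$. A fact with $i=0$ describes an execution of the whole term and is called *open*. For a list $F$, let $F_i$ list, in order, the pairs of the facts tagged $i$.

The *unfoldings* of an open fact $(0,\sigma,v)$ are the premises of the big-step rules that could derive it:

| Constructor | Unfoldings |
|---|---|
| basic | $[(1,\sigma,v_1),\dots,(n,\sigma,v_n)]$, provided $f_\alpha(\sigma,v_1,\dots,v_n)=v$ |
| sequence | $[(1,\sigma,\tau),(2,\tau,v)]$ |
| conditional | $[(1,\sigma,\mathsf t),(2,\sigma,v)]$ or $[(1,\sigma,\mathsf f),(3,\sigma,v)]$ |
| loop, iterating | $[(1,\sigma,\mathsf t),(2,\sigma,\tau),(0,\tau,v)]$ |
| loop, exiting | $[(1,\sigma,\mathsf f)]$, provided $v=\sigma$ |

**Definition 4.1 (Width-$k$ proof).** Each production $\pi$ contributes three rules.

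- **Close.** If $F$ has no open fact and $R_{N_i}(F_i)$ holds for every $1\le i\le n$, then $J_\pi(F)$.
- **Unfold.** Let $F'$ result from replacing the first open fact of $F$ by an unfolding. If $J_\pi$ holds of every subsequence of $F'$ of length at most $k$, then $J_\pi(F)$.
- **Enter.** If $J_\pi$ holds of every list of at most $k$ open facts whose pairs occur in $E$, repetitions allowed, then $R_N(E)$.

A *width-$k$ proof* of $\{\!|P|\!\}\,N\,\{\!|Q|\!\}$ is an interpretation of the predicates that satisfies these rules and the goal

$$\sigma\in P\ \wedge\ R_N([(\sigma,\sigma')])\ \Longrightarrow\ \sigma'\in Q .$$

After splitting predicates by list length and tags, this is a finite system of constrained Horn clauses. Each predicate has at most $2k$ arguments, all of them states or values. The system does not mention $\mathcal H$.

**Theorem 4.2 (Soundness).** *In any interpretation satisfying the three rules, $R_N(E)$ holds whenever $E$ lists at most $k$ executions of one program in $L(N)$. Hence every set triple with a width-$k$ proof is valid.*

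*Proof.* Induct on the program $c_0=\alpha(c_1,\dots,c_n)$, derived using production $\pi$. Call $(i,\sigma,v)$ *true* if $(\sigma,v)$ is an execution of $c_i$. Give a true open fact weight $1$, plus its number of iterations if $c_0$ is a loop. Give other facts weight $0$.

Every true open fact has an unfolding into true facts of smaller total weight. By induction on total weight, $J_\pi$ therefore holds of every list of at most $k$ true facts. At weight $0$ we use Close and the outer induction hypothesis, and otherwise we use Unfold. Enter now gives $R_N(E)$. ∎

The least interpretation satisfying the rules consists of the *derivable* atoms, those with a finite derivation tree. For the integer language of [1] over finitely many variables, it is recursively enumerable and hence definable in arithmetic. The *rank* of a derivable atom is the least height of a derivation of it.

Only Unfold derives a list containing an open fact. This gives the following principle.

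> **Inversion.** If $J_\pi(F)$ is derivable and $F$ has an open fact, then its first open fact has an unfolding for which every subsequence of the resulting list, of length at most $k$, is derivable with smaller rank.

Thus the derivation chooses the unfolding, and we choose which facts to keep. Once no open fact remains, the derivation ends in Close.

## 5 Cutoff Theorems

A derivable atom need not describe any real program, because different branches of its derivation may use different productions. We will select branches that assemble into one real program for which no $\mathcal H$-proof excludes the claimed behavior.

### 5.1 Selecting Iterations

A pair $(u,u')$ *leaves* a set $Z$ if $u\in Z$ and $u'\notin Z$. Fix states $\sigma,\sigma'$ and consider the following game. In each round we name a set $Z$ containing $\sigma$ and omitting $\sigma'$. An opponent answers with a pair that leaves $Z$.

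**Lemma 5.1 (Selection).** *Suppose $\dim V\le r$, and every member of $V$ contains $\sigma$ and omits $\sigma'$. Within $2^{r+1}-1$ rounds we can ensure that, for every $I\in V$, some answer leaves $I$.*

*Proof.* Induct on $r$. The empty class needs no rounds, so we may assume $\dim V=r\ge0$. Following Littlestone's standard optimal algorithm [8], play

$$Z=\{u:\dim V^u=r\}.$$

This is legal because $V^\sigma=V$ and $V^{\sigma'}=\emptyset$. Let $(u,u')$ be the answer.

Since $u\in Z$, we have $\dim V^{\neg u}<r$, for otherwise $\dim V\ge r+1$. Since $u'\notin Z$, we have $\dim V^{u'}<r$. Every member of $V$ that $(u,u')$ does not leave belongs to one of these two classes. Handling them in turn takes at most $1+2(2^r-1)$ rounds in total. ∎

### 5.2 Stable Classes

An expression *admits* a pair if the pair is one of its executions. A statement $s$ *admits* $(\sigma,\sigma')$ if $\sigma'\in Q$ whenever $\vdash_{\mathcal H}\{P\}\,s\,\{Q\}$ and $\sigma\in P$.

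**Proposition 5.2 (Extracting a program).** *Let $\dim\mathcal H\le d$, where $d\ge0$, and put $T=2^{d+1}$. Suppose $N$ has depth at most $\ell$, the list $E$ has length $m$, and $2mT^\ell\le k$. If $R_N(E)$ is derivable at width $k$, then a single program in $L(N)$ admits every pair in $E$.*

*Proof.* Induct on the rank of $R_N(E)$, for all $N$, $m$, and $\ell$ at once. A derivation of least height ends in Enter for some production $\pi:N\to\alpha(N_1,\dots,N_n)$.

*Case 1: $\alpha$ is not a loop.* Start from the premise with one open fact for each entry of $E$. Apply inversion $m$ times, keeping everything. The lists have length at most $2m\le k$.

For the final list $F$, Close gives atoms $R_{N_i}(F_i)$ of smaller rank, each with at most $m$ pairs. By induction, choose $c_i\in L(N_i)$ admitting all pairs of $F_i$. We check that $c=\alpha(c_1,\dots,c_n)$ admits each $(\sigma,v)$ in $E$.

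- If $\alpha$ is basic, the operand facts are real executions. Thus $(\sigma,v)$ is an execution of $c$, and $c$ admits it.
- For a sequence, $c_1$ admits some $(\sigma,\tau)$ and $c_2$ admits $(\tau,v)$. In a proof with intermediate assertion $M$, $\sigma\in P$ gives $\tau\in M$ and then $v\in Q$.
- For a conditional, the guard $c_1$ really has the recorded value at $\sigma$, and the corresponding branch admits $(\sigma,v)$.

*Case 2: $\alpha$ is a loop.* Then $\ell\ge1$, and both operands have depth at most $\ell-1$. Start from the premise with $T$ consecutive open facts for each entry of $E$. We process these from left to right, replacing each by at most two facts. All lists therefore have length at most $2mT\le k$.

There are two ways to process the first open fact $(0,\sigma,\sigma')$.

- **Exit.** Apply inversion repeatedly. From each iterating unfolding, keep only the new open fact. Ranks decrease, so the exiting unfolding eventually occurs. Keep its fact $(1,\sigma',\mathsf f)$.
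- **Cut at $Z$,** where $\sigma\in Z$ and $\sigma'\notin Z$. Proceed in the same way as long as the new open fact starts in $Z$. The exiting unfolding cannot occur at a state of $Z$. Hence we reach an unfolding $[(1,u,\mathsf t),(2,u,u'),(0,u',\sigma')]$ in which $(u,u')$ leaves $Z$. Keep its first two facts and drop the third.

A cut is one round of the game of §5.1. Different copies of the open fact may unfold differently, but Lemma 5.1 assumes no consistency among the answers.

For each entry $(\sigma,\sigma')$ of $E$, use at most $T-1$ copies to play the strategy of the lemma for

$$V=\{I\in\mathcal H:\sigma\in I,\ \sigma'\notin I\}.$$

Apply Exit to the remaining copies, of which there is at least one.

At the end, each operand has at most $mT$ facts, and $2(mT)T^{\ell-1}\le k$. By Close and induction, there are a guard $b\in L(N_1)$ and a body $s\in L(N_2)$ admitting all their recorded pairs.

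It remains to show that $\mathsf{while}\ b\ \mathsf{do}\ s$ admits each $(\sigma,\sigma')$ in $E$. Take an $\mathcal H$-proof with $\sigma\in P$, and let $I$ be its invariant for $\sigma$. Suppose $\sigma'\notin I$. Then $I\in V$, so some recorded pair $(u,u')$ leaves $I$. The recorded guard fact gives $u\in I\cap[b]$. Since $s$ admits $(u,u')$ and $\vdash_{\mathcal H}\{I\cap[b]\}\,s\,\{I\}$, we get $u'\in I$, a contradiction.

Thus $\sigma'\in I$. The exit fact gives $\sigma'\notin[b]$, and therefore $\sigma'\in Q$. ∎

**Theorem 5.3 (Cutoff for stable classes).** *Let $\dim\mathcal H\le d$, where $d\ge0$. Every pointwise $\mathcal H$-provable set triple of depth at most $\ell$ has a width-$k$ proof for every $k\ge2^{(d+1)\ell+1}$.*

*Proof.* Take the least interpretation. If $R_N([(\sigma,\sigma')])$ is derivable, some $s\in L(N)$ admits $(\sigma,\sigma')$. Since $\vdash_{\mathcal H}\{P\}\,s\,\{Q\}$, the goal holds. ∎

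In particular, Example 1.1 has a proof of width $8$.

***Programming by example.*** Let $E$ list $m\ge1$ input-output examples, with $d$ and $\ell$ as above. Suppose that for each $s\in L(N)$, some example $(\sigma,\sigma')$ is refuted by an $\mathcal H$-proof with precondition $\{\sigma\}$ and postcondition $\mathsf{State}\setminus\{\sigma'\}$. By Proposition 5.2, $R_N(E)$ is not derivable at width $m\cdot2^{(d+1)\ell+1}$. The least interpretation then certifies unrealizability, by Theorem 4.2.

### 5.3 Unbounded Nesting

A grammar such as $S::=a\mid S;S\mid\mathsf{while}\ B\ \mathsf{do}\ S$ has infinite depth. Plain proofs over a class of finite height still give a cutoff.

**Theorem 5.4 (Cutoff independent of depth).** *Let $\mathcal H$ have height at most $h$, where $h\ge1$. If every $s\in L(N)$ has a plain $\mathcal H$-proof of $\{P\}\,s\,\{Q\}$, then $\{\!|P|\!\}\,N\,\{\!|Q|\!\}$ has a width-$k$ proof for every $k\ge4h$.*

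*Proof.* Say that $s$ admits the list $[(\sigma_1,\sigma_1'),\dots,(\sigma_m,\sigma_m')]$ *in order* if, for every plain proof of a triple $\{P'\}\,s\,\{Q'\}$ and every $i$,

$$\sigma_1,\dots,\sigma_i\in P'\ \Longrightarrow\ \sigma_i'\in Q'.$$

We show by induction on rank that if $R_N(E)$ is derivable for a statement nonterminal and $|E|\le h$, then some $s\in L(N)$ admits $E$ in order. The case $|E|=1$ proves the theorem.

For expression operands we use Proposition 5.2 with $\ell=0$. It shows that every derivable list of at most $2h$ pairs consists of executions of one expression.

For constructors other than loops, extract the operands as in Case 1 above. Unfolding preserves the order of the pairs, and the basic case is unchanged. For a sequence, $\sigma_1,\dots,\sigma_i\in P'$ puts the first $i$ intermediate states in the intermediate assertion, which gives $\sigma_i'\in Q'$. For a conditional, those of the first $i$ pairs that take the same branch as pair $i$ form an initial segment of that branch's list, and their inputs satisfy its precondition.

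For a loop, start with one open fact per pair and unfold each to its exit, in order. This visits a sequence of states $\sigma_1,\dots,\sigma_1',\sigma_2,\dots,\sigma_m'$. Call an iteration from $u$ to $u'$ *fresh* if some member of $\mathcal H$ contains all previously visited states and omits $u'$. Keep the open facts, the exit facts, and the guard and body facts of fresh iterations. Drop everything else.

The targets of fresh iterations form a sequence as in Definition 3.4, so there are never more than $h$ of them. All lists thus have length at most $m+2h\le k$. The guard receives at most $2h$ facts and the body at most $h$. We obtain a guard $b$ with the recorded values and a body $s$ that admits the fresh iterations in order.

Let $I\supseteq P'$ be the invariant of a plain proof for $\mathsf{while}\ b\ \mathsf{do}\ s$, and suppose $\sigma_1,\dots,\sigma_i\in P'$. We show, in order of visit, that all states of the first $i$ runs lie in $I$.

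- The initial states lie in $P'\subseteq I$.
- The target of an iteration that is not fresh lies in $I$, because $I\in\mathcal H$ contains all earlier states.
- For a fresh iteration, its source and the sources of all earlier fresh iterations lie in $I\cap[b]$. Admission in order puts its target in $I$.

With the exit fact, we get $\sigma_i'\in I\setminus[b]\subseteq Q'$. ∎

## 6 Stability Is Necessary

The lower bounds use the argument of §2.2.

**Lemma 6.1 (Undetectable action).** *Let $S$ be a statement nonterminal. Let $a$ be an action such that any list of at most $k$ executions of $a$ consists of executions of one program in $L(S)$. Then a set triple with a width-$k$ proof remains valid after adding the production $S\to a$.*

*Proof.* Extend the interpretation by letting $J_{S\to a}(F)$ hold exactly when all pairs in $F$ are executions of $a$. Close and Unfold hold immediately. The premises of Enter imply that $E$ consists of executions of $a$, and hence of one program in the original $L(S)$. Thus $R_S(E)$ already holds, by Theorem 4.2. Now apply that theorem to the extended grammar. ∎

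The hypothesis says that adding $a$ does not change the vector-state semantics of $S$ on vectors of length at most $k$. The examples below therefore defeat every sound method that sees $S$ only through such vectors.

**Theorem 6.2 (Characterization).** *Allow grammars to use arbitrary actions and tests on $\mathsf{State}$. For any class $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ is stable.*
2. *For every $\ell$, some width suffices for all pointwise $\mathcal H$-provable set triples of depth at most $\ell$.*
3. *Some width suffices for all set triples of depth $1$ whose programs have plain $\mathcal H$-proofs.*

*If $\mathcal H$ is closed under intersection, these are also equivalent to:*

4. *Some width suffices for all set triples, of any depth, whose programs have plain $\mathcal H$-proofs.*

*Proof.* Theorem 5.3 gives (1)⇒(2). For classes closed under intersection, stability gives finite height, so Theorem 5.4 gives (1)⇒(4). Each of (2) and (4) implies (3).

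Suppose $\mathcal H$ is not stable, and fix $k$. By Theorem 3.3 there is a ladder $u_0,\dots,u_n$, $I_1,\dots,I_n$ with $n=k+1$. Its states are distinct. Let $a$ send each $u_{i-1}$ to $u_i$ and fix all other states. Let $a_j$ agree with $a$, except that it fixes $u_{j-1}$. Let $b$ be false only at $u_n$.

Consider the loops $\mathsf{while}\ b\ \mathsf{do}\ S$, where $S::=a_1\mid\dots\mid a_n$, with precondition $\{u_0\}$ and postcondition $\emptyset$. The set $I_j$ contains $u_0$, omits $u_n$, and is preserved by $a_j$. Thus every loop has a plain $\mathcal H$-proof.

Any $k$ executions of $a$ avoid some input $u_{j-1}$, so they are executions of $a_j$. The loop with body $a$ terminates from $u_0$. By Lemma 6.1 there is no width-$k$ proof, and (3) fails. ∎

For general $\mathcal H$-proofs, the exponential dependence on both dimension and depth is unavoidable.

**Theorem 6.3 (Size of the cutoff).** *For each $d\ge2$ there is a class $\mathcal H$ of dimension at most $d$ such that, for every $\ell\ge1$, some pointwise $\mathcal H$-provable set triple of depth $\ell$ has no proof of width less than $(2^d-2)^\ell$.*

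*Proof.* Put $n=2^d-2$. States are finite words over $\{0,\dots,n\}$. Let $\mathcal H$ consist of the sets $I_{w,t}=\{w0,\dots,wt\}$, for words $w$ and $0\le t\le n$. Each state $u$ lies in at most $n+1<2^d$ of them. Hence $\dim\mathcal H^u\le d-1$ for all $u$, and $\dim\mathcal H\le d$.

The action $\mathit{push}$ appends $0$, and $\mathit{pop}$ deletes the last letter. The test $b$ holds when there is a last letter and it is less than $n$, in which case $\mathit{inc}$ increments it. For $c\in\{0,\dots,n-1\}^\ell$, the action $\mathit{stop}_c$ is undefined at $c$ and is the identity elsewhere. Define

$$W_j::=\mathit{push};\ (\mathsf{while}\ b\ \mathsf{do}\ (W_{j+1};\mathit{inc}));\ \mathit{pop}\qquad(1\le j\le\ell),$$

and let $W_{\ell+1}$ generate the actions $\mathit{stop}_c$.

Fix $c$, and let $s_j\in L(W_j)$ be the program using $\mathit{stop}_c$. Let $w\in\{0,\dots,n-1\}^{j-1}$. We claim that, from precondition $\{w\}$, the program $s_j$ has an $\mathcal H$-proof of postcondition $\emptyset$ if $w$ is a prefix of $c$, and of postcondition $\{w\}$ otherwise.

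This is immediate for $j=\ell+1$. For smaller $j$ it follows by downward induction and closure under unions of preconditions. Use the invariant $I_{w,c_j}$ in the first case and $I_{w,n}$ in the second.

Thus the triple for $W_1$ with precondition $\{\varepsilon\}$ and postcondition $\emptyset$ is pointwise $\mathcal H$-provable. Any fewer than $n^\ell$ executions of the identity action are executions of some $\mathit{stop}_c$. Adding the identity to $W_{\ell+1}$ produces a terminating program, so Lemma 6.1 applies. ∎

## 7 Consequences for Arbitrary Algorithms

A method that inspects the grammar directly is not subject to Lemma 6.1. Such methods nevertheless meet the same boundary.

### 7.1 Finite State Spaces

Fix $\ell\ge1$ and a class $\mathcal H$ of subsets of some set $U$. An instance of $\mathrm{Verify}(\mathcal H,\ell)$ is a set triple of depth at most $\ell$ over an explicitly listed finite state space. Its basic constructors are actions and tests, given by tables.

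We are promised that either the triple is invalid, or it is pointwise provable in the class $\{\iota^{-1}(I):I\in\mathcal H\}$ for some map $\iota:\mathsf{State}\to U$. The task is to decide validity. Neither $\iota$ nor the proofs are supplied.

**Theorem 7.1 (Complexity dichotomy).** *The promise problem $\mathrm{Verify}(\mathcal H,\ell)$ is in P if $\mathcal H$ is stable, and is EXPTIME-complete otherwise.*

*Proof.* Taking preimages does not increase dimension, because a split at $u$ lifts to a split at $\iota(u)$. For stable $\mathcal H$, fix the width given by Theorem 5.3. The Horn system has polynomially many ground instances, so its least interpretation can be computed in polynomial time. Under the promise, it satisfies the goal exactly when the triple is valid.

For any $\mathcal H$, there are only exponentially many partial functions and tests on the state space. A fixed-point computation over the grammar finds those denoted by each nonterminal, and so decides validity in exponential time. Hardness is proved in Appendix A.1. ∎

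Since P ≠ EXPTIME, this separation is unconditional.

### 7.2 Programs That Compare Rationals

In a *comparison grammar*, a state consists of finitely many rational variables and finite-valued flags. Programs may copy rationals, compare them with $<$ and $==$, compute with flags, and execute $\mathsf{assume}\ b$, which is undefined where $b$ fails. Rational constants enter only through a nonterminal $\mathit{Const}$ with one production for each rational. The proofs in §4 and §5 apply unchanged, since they do not use finiteness of the set of productions.

Preconditions and postconditions are quantifier-free formulas over comparisons, rational constants, and flags.

**Theorem 7.2 (Decidability boundary).** *Consider set triples over comparison grammars.*

1. *One algorithm decides validity on all triples that are invalid, or that have finite depth and are pointwise $\mathcal H$-provable for some stable $\mathcal H$. It needs neither $\mathcal H$ nor its dimension.*
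2. *There is a fixed formula $\theta$ such that no algorithm decides validity on all triples of depth $1$ that are invalid, or whose programs all have plain proofs with invariants of the form $\theta\wedge x\le c$.*

*Proof.* For (1), fix $k$. The atom $R_{\mathit{Const}}(E)$ is derivable exactly when all outputs in $E$ are equal. After substituting this predicate, finitely many rules remain, and their constraints use only order and flags, without rational constants.

Quantifier elimination for dense linear orders computes each stage of the least fixed point. The iteration terminates, because there are only finitely many inequivalent formulas of this kind in a fixed list of variables. The goal is decidable in the same theory. Hence existence of a width-$k$ proof is decidable.

Run this test for $k=1,2,\dots$, in parallel with a search for a violating execution of a program in the set. Both answers are sound. By Theorem 5.3, one of the searches succeeds on every instance described in (1).

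Part (2) is proved in Appendix A.2. ∎

## 8 Related Work

***Sets of programs and unrealizability.*** The closest work is that of Kim et al. [1], which builds on Unrealizability Logic [2, 3]. Running one program on a vector of inputs, and exposing a weak semantics by placing indistinguishable sets inside a loop, are ideas from this line of work. Their minimality theorem concerns completeness for all valid triples. Ours concerns completeness relative to proofs of the individual programs. We know of no earlier characterization of when bounded vectors achieve it.

Hu et al. prove unrealizability for expression grammars through nondeterministic programs [4] and grammar-flow analysis [5]. Semantics-guided synthesis [6] encodes loops in Horn clauses whose predicates take program terms as arguments. Krogmeier et al. [7] decide synthesis for grammars of coherent uninterpreted programs. Their condition restricts executions, whereas ours restricts invariants.

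***Stability and invariant learning.*** The dimension and the prediction rule in Lemma 5.1 are Littlestone's [8]. Chase and Freitag [11] identified this dimension with a rank from Shelah's stability theory [9]. The answers in our game are the implication counterexamples of ICE learning [12], whose query complexity is studied by Feldman et al. [13]. Those works seek an invariant for one given program. Here a learning strategy extracts a program from a Horn derivation, and no verifier has to run the strategy. Keeping only fresh iterations in Theorem 5.4 is the ascending-chain argument familiar from symbolic abstraction [14].

***Proofs of bounded arity.*** Quantifying over all short subsequences, as Unfold does, is a device from thread-modular reasoning at many levels [15] and from pebble games for Datalog [16].

***Hardness.*** Appendix A.1 adapts the cell-by-cell checking used for intersections of tree automata [18]. Appendix A.2 uses data values to match positions in Post's correspondence problem, as in work on automata over infinite alphabets [19]. In both reductions we must also ensure that every program in a valid instance has a threshold invariant.

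## 9 Conclusion

At bounded nesting depth, Hoare proofs of the individual programs in a set can always be combined into one proof of bounded width exactly when the class of invariants is stable. Stability also separates polynomial from exponential time for the corresponding finite-state problem.

The converse is a worst-case statement about a class. A particular set with threshold invariants may still have a narrow proof. Moreover, the existence of a solution to the Horn clauses does not ensure that a solver finds it outside the settings of §7.

One case remains open. For plain proofs over a stable class of infinite height, we do not know whether the cutoff can always be made independent of nesting depth.

## A Proofs of Hardness

### A.1 The Lower Bound of Theorem 7.1

Acceptance by polynomial-space alternating Turing machines is EXPTIME-complete [17]. Take such a machine with tape alphabet $\Gamma$ and padded input $w_1\cdots w_n$. We may assume that the head stays within these $n$ cells and that each universal state has exactly two transitions on each symbol. A configuration is accepted when it has a finite accepting computation tree.

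The program states are the pairs $(i,\gamma)$, with $1\le i\le n$ and $\gamma\in\Gamma$, together with a state $\mathit{end}$. The action $\mathit{wr}(p,\gamma,\gamma')$ sends $(p,\gamma)$ to $(p,\gamma')$, fixes every $(i,\delta)$ with $i\ne p$, and is undefined elsewhere.

There is a nonterminal $C_{q,p}$ for each machine state $q$ and head position $p$. A transition at $p$ that reads $\gamma$, writes $\gamma'$, enters $q'$, and moves to $p'$ is represented by

$$\mathit{wr}(p,\gamma,\gamma');\ C_{q',p'};\ \mathit{wr}(p,\gamma',\gamma).$$

For existential $q$, each transition gives a production of $C_{q,p}$. For universal $q$, each symbol gives a production that sequences the representations of its two transitions. For accepting $q$, the production is $\mathsf{skip}$. Omit productions that move off the tape.

By induction, all these programs are partial identities. Say that a program *passes* a tape $z\in\Gamma^n$ if it is defined on every $(i,z_i)$. The representation of a transition passes $z$ exactly when $z_p=\gamma$ and its middle program passes the updated tape. A sequence of two partial identities passes $z$ exactly when both do. Induction on programs and on computation trees now shows that some program in $L(C_{q,p})$ passes $z$ exactly when $(q,p,z)$ is accepted.

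Let $\mathit{next}$ send $(i,\gamma)$ to $(i+1,w_{i+1})$ if $i<n$, and to $\mathit{end}$ if $i=n$. Consider

$$\mathsf{while}\ (\text{state}\ne\mathit{end})\ \mathsf{do}\ (C_{q_0,1};\ \mathit{next})$$

with precondition $\{(1,w_1)\}$ and postcondition $\emptyset$. Delete nonterminals with empty languages. If this deletes the start symbol, the machine rejects and we output a fixed valid loop-free instance. Otherwise the triple is invalid exactly when some program passes $w$, that is, when the machine accepts.

It remains to check the promise when the machine rejects. For each program, let $j$ be the first index such that its body is undefined at $(j,w_j)$. The body is loop-free, so the invariant $\{(i,w_i):i\le j\}$ gives a plain proof.

Since $\mathcal H$ is not stable, it has a ladder of length $n$. Let $\iota$ send $(i,w_i)$ to $u_{i-1}$ and all other states to $u_n$. The invariant above is then $\iota^{-1}(I_j)$. The reduction runs in polynomial time and does not need to compute the ladder. Because EXPTIME is closed under complement, hardness follows. ∎

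### A.2 Part (2) of Theorem 7.2

Take an instance $(\alpha_i,\beta_i)_{i\le r}$ of Post's correspondence problem, with nonempty words. Use rational variables $x,y,z,m,p_1,p_2$, Boolean flags $\mathit{done}$ and $\mathit{found}$, and flags $l_1,l_2$ that hold a letter or $\bot$. For a track $t\in\{1,2\}$ and a letter $\gamma$, let $\mathit{Mark}(t,\gamma)$ be:

```
y := Const;  assume p_t < y;  p_t := y;
if y == x then l_t := γ;
if x < y and (not found or y < m) then (m := y; found := true)
```

Block $i$ marks the letters of $\alpha_i$ on track $1$ and then the letters of $\beta_i$ on track $2$. Let $\mathit{Blocks}$ generate all nonempty sequences of blocks. The set of loops is:

```
while not done do (
  p_1 := z;  p_2 := z;  l_1 := ⊥;  l_2 := ⊥;  found := false;
  Blocks;
  assume l_1 == l_2;
  if found then x := m else done := true )
```

Put $\theta=(\neg\mathit{done}\wedge z=0)$. The precondition is $\theta\wedge x=0$, and the postcondition is false.

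A program in this set fixes a sequence of indices, and hence one word on each track. It also attaches a rational constant to every letter. If the constants on some track are not positive and strictly increasing, the body is undefined whenever $z=0$. Then $\theta\wedge x\le0$ is an invariant.

Otherwise, call a constant of the program *bad* unless it occurs on both tracks with the same letter. On a state with $z=0$, the body is undefined exactly when $x$ is a bad constant. When defined, it advances $x$ to the next larger constant, or sets $\mathit{done}$ if there is none.

If the program has a bad constant $c$, then $\theta\wedge x\le c$ is an invariant containing the precondition. If it has none, the two words are equal and the loop terminates. Conversely, a solution of the instance gives a program with no bad constant, by attaching $j$ to the $j$th letter of each track.

Thus the triple is invalid if the instance has a solution. If it has no solution, every program has a plain proof of the required form. An algorithm as in (2) would decide Post's correspondence problem. ∎
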